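\documentclass[twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Convergence Proof for Distributed Weighted Least-squares Estimation with Edge Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Yang, Zhang and Fu on a distributed weighted least-squares (WLS) algorithm. The network is connected, at least one node has a self measurement, and every edge measurement depends on both of its nodes. If the graph is acyclic and the WLS estimate is unique, the algorithm is exact once the number of iterations reaches the diameter, for variables of any dimension. If the variables are scalar, it converges on any such network, at a geometric rate bounded by the spectral radius of the entrywise absolute value of the Jacobi matrix. We regard each message as an affine map that solves one row of the normal equations. For scalar variables, one inequality for these maps, proved by induction, shows that the algorithm is well defined, that its limit is correct, and that the rate bound holds. No unwrapped tree, walk-sum or result on belief propagation is used.
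\end{abstract}

\section{Introduction}

Estimation in a large sensor or power network is best carried out by the nodes themselves, each using its own data and communicating with its neighbours. Marelli and Fu \cite{marelli} designed an algorithm of this kind for weighted least-squares (WLS) estimation and showed that it is exact on acyclic graphs. For networks with self and edge measurements, Yang, Zhang and Fu \cite[Theorem~2]{yang} added that it also converges on cyclic graphs when the variables are scalar, and they bounded the rate. {\em Our aim is to prove all parts of their theorem directly from the update equations.}

The proof in \cite{yang} goes through Gaussian Belief Propagation (BP). It identifies the algorithm with Gaussian BP, derives generalised diagonal dominance from the theory of M-matrices, and then quotes \cite{marelli} for acyclic graphs, \cite{malioutov} for convergence and \cite{rate} for the rate. The last two papers combine the unwrapped tree of Weiss and Freeman \cite{weiss} with an expansion of the solution as a sum over walks. The other proofs that we know also use at least one of these tools. Moallemi and Van Roy use non-backtracking walks in \cite{mvr1}, and a sensitivity analysis on the unwrapped tree in \cite{mvr2}, later refined in \cite{convex}. Both tools appear in the recent work \cite{functional}. The closest work is that of Zhang, Cai and Fu \cite{linear}. They first bound the inverse variances of the messages, and then propagate the error through the unwrapped tree with the help of two auxiliary families of edge quantities. The explicit bound (\ref{eq:rate}) below is the one in their Corollary~1.

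What is new here is therefore the proof. It has three ingredients.
\begin{itemize}
\item We combine the two parts of a message into one affine map. Each update then amounts to solving a single row of the normal equations.
\item For scalar variables, we show that these maps obey a maximum principle, inequality (\ref{eq:max}). Its induction step is the classical weighted maximum norm estimate for the Jacobi iteration \cite{bertsekas}, with one extra line. This replaces both the reduction to Gaussian BP and the convergence theory of Gaussian BP.
\item For an acyclic graph with vector variables and a unique WLS estimate, one back substitution shows that the algorithm is well defined and exact.
\end{itemize}
The only result we quote is the following part of the Perron--Frobenius theorem \cite{berman}: an irreducible nonnegative matrix has an eigenvector with positive entries whose eigenvalue is the spectral radius.

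\section{Problem Formulation}

Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be an undirected graph on $\mathcal{V}=\{1,\ldots,n\}$, and let $\mathcal{N}_i$ be the set of neighbours of node $i$. Node $i$ has an unknown variable $x_i\in\mathbb{R}^{n_i}$. The {\em self measurement} at node $i$ and the {\em edge measurement} on $e=(i,j)$ are
\begin{align*}
z_i&=A_ix_i+\varepsilon_i,\\
z_e&=B_{ij}x_i+B_{ji}x_j+\varepsilon_e .
\end{align*}
The noises are independent and Gaussian, with zero mean and covariances $R_i>0$ and $R_e>0$. A node without a self measurement has $A_i=0$. An edge measurement involves both of its nodes, that is, $B_{ij}\ne0$ and $B_{ji}\ne0$. Measurements may be vectors even when the variables are scalars.

Stack the measurements as $z=Hx+\varepsilon$, with block diagonal covariance $R$. The minimisers of $(z-Hx)^TR^{-1}(z-Hx)$ are the solutions of the {\em normal equations} $\Psi x=\alpha$, where $\Psi=H^TR^{-1}H$ is positive semidefinite and $\alpha=H^TR^{-1}z$. In blocks,
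\begin{align*}
\alpha_i&=A_i^TR_i^{-1}z_i+\sum_{j\in\mathcal{N}_i}B_{ij}^TR_{(i,j)}^{-1}z_{(i,j)},\\
\Psi_{ii}&=A_i^TR_i^{-1}A_i+\sum_{j\in\mathcal{N}_i}B_{ij}^TR_{(i,j)}^{-1}B_{ij},\\
\Psi_{ij}&=\Psi_{ji}^T=B_{ij}^TR_{(i,j)}^{-1}B_{ji},\quad j\in\mathcal{N}_i,
\end{align*}
and the other blocks of $\Psi$ are zero. The {\em WLS estimate} is $x^\star=\Psi^{-1}\alpha$, and node $i$ has to find $x_i^\star$. We make the two assumptions of \cite{yang}.

\begin{assumption}\label{a1}
Any two nodes of $\mathcal{G}$ are joined by a path.
\end{assumption}

\begin{assumption}\label{a2}
There is a node $i$ with $A_i\ne0$.
\end{assumption}

\begin{rem}
Here, as in \cite{yang}, the definition of $x^\star$ presupposes that $\Psi$ is invertible. For scalar variables we prove this in Lemma~\ref{lem:weights}. For vector variables it does not follow from the two assumptions, since a coordinate may be absent from every measurement, so we state it explicitly in that case. The condition $B_{ij}\ne0$ also belongs to the model of \cite{yang}, where it is used in the proof of Lemma~1.
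\end{rem}

\section{Main Results}

We recall the algorithm, rewrite it as a set of local equations, and then prove convergence.

\medskip\noindent{\bf Distributed WLS Algorithm}

\smallskip\noindent
Algorithm~\ref{al1} is Algorithm~1 of \cite{yang}, with the initialization absorbed into the main loop. Indeed, iteration $t=0$ produces $\Sigma_{i\to j}(0)=\Psi_{ii}^{-1}$ and $\hat{x}_i(0)=x_{i\to j}(0)=\Psi_{ii}^{-1}\alpha_i$, which are the starting values used there. We call an iteration {\em well defined} if all the inverses needed up to and including that iteration exist.

\begin{algorithm}[ht]
\caption{Distributed WLS Algorithm \cite{marelli,yang}}
\label{al1}
\textbf{Initialization:} Set $\Sigma_{i\to j}(-1)=0$ and $x_{i\to j}(-1)=0$ for all $i\in\mathcal{V}$ and $j\in\mathcal{N}_i$.

\textbf{Main loop:} At iteration $t=0,1,\ldots$, node $i$ forms
\begin{align*}
\hat{\Psi}_i(t)&=\Psi_{ii}-\sum_{v\in\mathcal{N}_i}\Psi_{iv}\Sigma_{v\to i}(t-1)\Psi_{vi},\\
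\hat{\alpha}_i(t)&=\alpha_i-\sum_{v\in\mathcal{N}_i}\Psi_{iv}x_{v\to i}(t-1),\\
\hat{x}_i(t)&=\hat{\Psi}_i^{-1}(t)\hat{\alpha}_i(t),
\end{align*}
and sends to each $j\in\mathcal{N}_i$ the pair
\begin{align*}
\Sigma_{i\to j}(t)&=\big(\hat{\Psi}_i(t)+\Psi_{ij}\Sigma_{j\to i}(t-1)\Psi_{ji}\big)^{-1},\\
x_{i\to j}(t)&=\Sigma_{i\to j}(t)\big(\hat{\alpha}_i(t)+\Psi_{ij}x_{j\to i}(t-1)\big).
\end{align*}
\end{algorithm}

\medskip\noindent{\bf Messages as Affine Maps}

\smallskip\noindent
To the message from $i$ to $j$ we attach the map
\begin{equation}
f_{i\to j}(t,y)=x_{i\to j}(t)-\Sigma_{i\to j}(t)\Psi_{ij}y,\quad y\in\mathbb{R}^{n_j}. \label{eq:f}
\end{equation}
It gives the value that node $i$ would choose for $x_i$ if it were told that $x_j=y$. Such maps are familiar from back substitution in Gaussian elimination and from dynamic programming. Note that $f_{i\to j}(-1,y)=0$.

In row $i$ of the normal equations, write $u$ for $x_i$ and let each neighbour respond to $u$ through its latest map. This gives
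\begin{equation}
\Psi_{ii}u+\sum_{v\in\mathcal{N}_i}\Psi_{iv}f_{v\to i}(t-1,u)=\alpha_i. \label{eq:node}
\end{equation}
If one neighbour $j$ is instead held at the value $y$, we get
\begin{equation}
\Psi_{ii}u+\Psi_{ij}y+\!\!\sum_{v\in\mathcal{N}_i\setminus j}\!\!\Psi_{iv}f_{v\to i}(t-1,u)=\alpha_i. \label{eq:edge}
\end{equation}

\begin{lemma}\label{lem:local}
Let $t\ge0$, and let all iterations before $t$ be well defined.
\begin{itemize}
\item[(a)] If iteration $t$ is well defined, then $u=\hat{x}_i(t)$ solves (\ref{eq:node}) and $u=f_{i\to j}(t,y)$ solves (\ref{eq:edge}).
\item[(b)] Suppose that, when the algorithm is run with $\alpha=0$, every equation (\ref{eq:node}) and every equation (\ref{eq:edge}) with $y=0$ has only the solution $u=0$. Then iteration $t$ is well defined for every $\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
Substitute (\ref{eq:f}) and collect the terms in $u$. Equation (\ref{eq:node}) becomes $\hat{\Psi}_i(t)u=\hat{\alpha}_i(t)$, and (\ref{eq:edge}) becomes
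\begin{multline*}
\big(\hat{\Psi}_i(t)+\Psi_{ij}\Sigma_{j\to i}(t-1)\Psi_{ji}\big)u\\
=\hat{\alpha}_i(t)+\Psi_{ij}x_{j\to i}(t-1)-\Psi_{ij}y.
\end{multline*}
This gives (a). The matrices on the left are those inverted at iteration $t$, and they do not depend on $\alpha$. The right-hand sides vanish when $\alpha=0$ and $y=0$. This gives (b).
\end{proof}

\medskip\noindent{\bf Convergence Properties}

\smallskip\noindent
For scalar variables, Assumptions~\ref{a1}--\ref{a2} give $\Psi_{ii}>0$, because each node has an edge or a self measurement. Put
\begin{align*}
D&=\mathrm{diag}\{\Psi_{ii}\},& \Omega&=(\omega_{ij})=I-D^{-1}\Psi,
\end{align*}
and let $\rho$ be the spectral radius of $\bar{\Omega}=(|\omega_{ij}|)$, with the convention $\rho^0=1$. The next lemma supplies the weights in which errors will be measured. It uses the sum of squares from \cite[Lemma~1]{yang}, evaluated only at Perron vectors. The link between such decompositions and $\rho<1$ is known from \cite{malioutov,mvr2}.

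\begin{lemma}\label{lem:weights}
Let Assumptions~\ref{a1}--\ref{a2} hold and let all variables be scalar. Then $\rho<1$, $\Psi$ is invertible, and there are $w_1,\ldots,w_n>0$ such that
\begin{equation}
\sum_{v\in\mathcal{N}_i}|\omega_{iv}|w_v\le\rho w_i,\quad i\in\mathcal{V}. \label{eq:w}
\end{equation}
\end{lemma}

\begin{proof}
Keep only the edges with $\Psi_{ij}\ne0$, and let $\mathcal{K}$ be a connected component of the resulting graph. (If the edge measurements are scalar, then $\mathcal{K}=\mathcal{V}$.) The matrix $\bar{\Omega}$ is block diagonal over these components, and each block is irreducible or is a single zero. Let $\lambda$ be the spectral radius of the block of $\mathcal{K}$. By the Perron--Frobenius theorem, $\bar{\Omega}p=\lambda p$ for a vector $p$ that is positive on $\mathcal{K}$ and zero elsewhere. For $e=(i,j)$, choose $\sigma_e=\pm1$ with $\sigma_e\Psi_{ij}=|\Psi_{ij}|$. Then
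\begin{align*}
(1-\lambda)p^TDp
&=\sum_{i\in\mathcal{V}}\Psi_{ii}p_i^2-2\sum_{e=(i,j)}|\Psi_{ij}|p_ip_j\\
&=\sum_{i\in\mathcal{V}}\|R_i^{-1/2}A_ip_i\|^2\\
&\quad+\!\!\sum_{e=(i,j)}\!\!\|R_e^{-1/2}(B_{ij}p_i-\sigma_eB_{ji}p_j)\|^2,
\end{align*}
where each edge of $\mathcal{G}$ is counted once. If $\mathcal{K}=\mathcal{V}$, Assumption~\ref{a2} provides a positive node term. Otherwise, by Assumption~\ref{a1}, some edge has $p_i>0$ and $p_j=0$, and its term is positive since $B_{ij}\ne0$. Thus $\lambda<1$ for every block, and $\rho<1$. The sum $w$ of the vectors $p$ over all components satisfies (\ref{eq:w}).

Finally, if $\Psi x=0$ then $x=\Omega x$. By (\ref{eq:w}), $\max_i|x_i|/w_i\le\rho\max_i|x_i|/w_i$, so $x=0$.
\end{proof}

We can now prove Theorem~2 of \cite{yang}.

\begin{theorem}\label{th}
Let Assumptions~\ref{a1}--\ref{a2} hold.
\begin{itemize}
\item[(i)] Let $\mathcal{G}$ be acyclic with diameter $d$, let the variables have any dimensions, and let $\Psi$ be invertible, so that $x^\star$ is defined. Then every iteration of Algorithm~\ref{al1} is well defined, and $\hat{x}_i(k)=x_i^\star$ for all $i\in\mathcal{V}$ and $k\ge d$.
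\item[(ii)] Let all variables be scalar, with $\mathcal{G}$ cyclic or not. Then every iteration is well defined, and $\hat{x}_i(k)\to x_i^\star$ as $k\to\infty$ for all $i\in\mathcal{V}$.
\item[(iii)] In the setting of (ii), take $w$ from Lemma~\ref{lem:weights} and put $c=\max_v|x_v^\star|/w_v$. Then, for all $i\in\mathcal{V}$ and $k\ge0$,
\begin{equation}
|\hat{x}_i(k)-x_i^\star|\le c\,w_i\,\rho^{k+1}. \label{eq:rate}
\end{equation}
In particular, $|\hat{x}_i(k)-x_i^\star|\le C\rho^k$ with $C=1+c\max_vw_v$.
\end{itemize}
\end{theorem}

\begin{proof}
{\em Part (i).} Here $\Psi$ is positive definite. Suppose that all iterations before $t$ are well defined, and let $u$ solve (\ref{eq:node}), or (\ref{eq:edge}) with $y=0$. Take $i$ as the root of $\mathcal{G}$, and let $\mathcal{T}$ be the set of nodes of depth at most $t$. In the case of (\ref{eq:edge}), leave $j$ and its descendants out of $\mathcal{T}$. Put $\xi_i=u$, and put $\xi_v=0$ for $v\notin\mathcal{T}$. For $v\in\mathcal{T}$ of depth $\ell\ge1$ with parent $q$, define recursively
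\[
\xi_v=f_{v\to q}(t-\ell,\xi_q).
\]
This formula also holds at depth $\ell=t+1$, where both sides are zero. Therefore
\begin{equation}
(\Psi\xi)_v=\alpha_v,\quad v\in\mathcal{T}. \label{eq:rows}
\end{equation}
Indeed, for $v=i$ this is the equation that $u$ solves. For $v$ of depth $\ell\ge1$, it is equation (\ref{eq:edge}) for the message from $v$ to $q$ at iteration $t-\ell$, with $y=\xi_q$, and it holds by Lemma~\ref{lem:local}(a).

If $\alpha=0$, then (\ref{eq:rows}) gives $\xi^T\Psi\xi=0$, because $\xi$ vanishes outside $\mathcal{T}$. Hence $u=0$. By Lemma~\ref{lem:local}(b) and induction on $t$, all iterations are well defined. For general $\alpha$, take $t\ge d$ and $u=\hat{x}_i(t)$ in (\ref{eq:node}). Then $\mathcal{T}=\mathcal{V}$, so (\ref{eq:rows}) gives $\xi=x^\star$ and $\hat{x}_i(t)=x_i^\star$.

\smallskip
{\em Parts (ii) and (iii).} Measure the error at node $i$ by $\delta_i(u)=|u-x_i^\star|/w_i$. We show by induction on $t\ge-1$ that all iterations up to $t$ are well defined and that
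\begin{equation}
\delta_i\big(f_{i\to j}(t,y)\big)\le\max\{\delta_j(y),\,c\rho^{t+1}\} \label{eq:max}
\end{equation}
for all $i\in\mathcal{V}$, $j\in\mathcal{N}_i$ and $y\in\mathbb{R}$, and for every $\alpha$ (with the corresponding $x^\star$ and $c$). For $t=-1$ this holds because $\delta_i(0)\le c$.

Assume the claim for $t-1$, and let $u$ be any solution of (\ref{eq:node}) or (\ref{eq:edge}). Put
\[
m=\begin{cases}
c\rho^t&\text{for (\ref{eq:node})},\\
\max\{\delta_j(y),c\rho^t\}&\text{for (\ref{eq:edge})}.
\end{cases}
\]
Both equations have the form $\Psi_{ii}u+\sum_{v\in\mathcal{N}_i}\Psi_{iv}u_v=\alpha_i$, where $u_v=f_{v\to i}(t-1,u)$, except that $u_j=y$ in (\ref{eq:edge}). By the induction hypothesis, $\delta_v(u_v)\le\max\{\delta_i(u),m\}$ for each $v\in\mathcal{N}_i$. Subtracting row $i$ of $\Psi x^\star=\alpha$ and dividing by $\Psi_{ii}$ gives
\[
u-x_i^\star=\sum_{v\in\mathcal{N}_i}\omega_{iv}(u_v-x_v^\star).
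\]
So, by (\ref{eq:w}),
\[
\delta_i(u)\le\rho\max\{\delta_i(u),m\}.
\]
Since $\rho<1$, this rules out $\delta_i(u)>m$, and hence
\begin{equation}
\delta_i(u)\le\rho m. \label{eq:step}
\end{equation}

When $\alpha=0$ and $y=0$, we have $x^\star=0$ and $m=0$, so (\ref{eq:step}) forces $u=0$. Thus iteration $t$ is well defined by Lemma~\ref{lem:local}(b). By Lemma~\ref{lem:local}(a), we may now take $u=f_{i\to j}(t,y)$ in (\ref{eq:step}). This gives (\ref{eq:max}) and completes the induction. Taking $u=\hat{x}_i(t)$ instead gives $\delta_i(\hat{x}_i(t))\le c\rho^{t+1}$, which is (\ref{eq:rate}). Convergence follows from $\rho<1$.
\end{proof}

\begin{rem}
Inequality (\ref{eq:max}) says that a map never returns an error larger than the one it receives, unless the returned error is at most $c\rho^{t+1}$. The induction closes because this is asserted for every $y$, so that it can be applied at the unknown $u$ itself. In particular, we need neither a separate bound on $\Sigma_{i\to j}(t)$ nor its convergence. By comparison, the final estimate in \cite{rate} is also brief, but it rests on the construction of the unwrapped tree, the exactness of BP on that tree, the absolute convergence of its walk-sums, and a correspondence between walks in the tree and in $\mathcal{G}$. The proof of (ii) and (iii) above uses none of these, and it does not use (i).
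\end{rem}

\section{Example}

The following networks show that (\ref{eq:rate}) is sharp. Fix $0<r<1$ and take the complete graph on $N+1$ nodes, with scalar measurements $z_i=x_i+\varepsilon_i$ and $z_e=x_i-x_j+\varepsilon_e$. Let $R_i=1/(1-r)$ and $R_e=N/r$, and suppose that $z_i=1$ and $z_e=0$ are observed. Then $\Psi_{ii}=1$, $\Psi_{ij}=-r/N$, $\alpha_i=1-r$ and $x_i^\star=1$. We have $\rho=r$ and may take $w_i=c=1$, so (\ref{eq:rate}) reads $|\hat{x}_i(k)-1|\le r^{k+1}$.

By symmetry, all the maps have the same form $f_{i\to j}(t,y)=a_t+b_ty$, with $a_{-1}=b_{-1}=0$. Writing $\theta=r(N-1)/N$, we obtain from (\ref{eq:node}) and (\ref{eq:edge})
\begin{gather*}
a_t=\frac{1-r+\theta a_{t-1}}{1-\theta b_{t-1}},\qquad
b_t=\frac{r/N}{1-\theta b_{t-1}},\\
\hat{x}_i(t)=\frac{1-r+ra_{t-1}}{1-rb_{t-1}}.
\end{gather*}
Let $N\to\infty$. Induction on $t$ gives $b_t\to0$ and $a_t\to1-r^{t+1}$, so $1-\hat{x}_i(k)\to r^{k+1}$ for each fixed $k$. Hence the factor $\rho^{k+1}$ in (\ref{eq:rate}) cannot be replaced by a smaller function of $\rho$ and $k$ alone, although a particular network may converge faster.

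\section{Conclusion}

We have proved the convergence theorem of \cite{yang} by treating each message as an affine map that solves one row of the normal equations. For acyclic graphs with a unique WLS estimate, exactness follows by back substitution. For scalar variables, the existence of the iterates, their convergence and the rate bound all follow from the single inequality (\ref{eq:max}). Vector variables on cyclic graphs, the subject of a conjecture in \cite{yang}, lie outside that theorem and are not treated here.

\begin{thebibliography}{99}

\bibitem{marelli} Marelli, D. E., \& Fu, M. (2015). Distributed weighted least-squares estimation with fast convergence for large-scale systems. {\it Automatica}, 51, 27--39.

\bibitem{yang} Yang, Q., Zhang, Z., \& Fu, M. (2020). Distributed weighted least-squares estimation for networked systems with edge measurements. arXiv:2002.11221.

\bibitem{malioutov} Malioutov, D. M., Johnson, J. K., \& Willsky, A. S. (2006). Walk-sums and belief propagation in Gaussian graphical models. {\it Journal of Machine Learning Research}, 7, 2031--2064.

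\bibitem{rate} Zhang, Z., \& Fu, M. (2019). On convergence rate of the Gaussian belief propagation algorithm for Markov networks. arXiv:1903.02658.

\bibitem{weiss} Weiss, Y., \& Freeman, W. T. (2001). Correctness of belief propagation in Gaussian graphical models of arbitrary topology. {\it Neural Computation}, 13(10), 2173--2200.

\bibitem{mvr1} Moallemi, C. C., \& Van Roy, B. (2006). Convergence of min-sum message passing for quadratic optimization. arXiv:cs/0603058.

\bibitem{mvr2} Moallemi, C. C., \& Van Roy, B. (2007). Convergence of the min-sum algorithm for convex optimization. arXiv:0705.4253.

\bibitem{convex} Zhang, Z., \& Fu, M. (2019). Convergence of message-passing for distributed convex optimisation with scaled diagonal dominance. arXiv:1904.04465.

\bibitem{functional} Ranasinghe, K. R. R., \& de Abreu, G. T. F. (2026). Functional factor graphs and the functional sum-product algorithm. arXiv:2611.34460.

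\bibitem{linear} Zhang, Z., Cai, Q., \& Fu, M. (2020). Convergence rate of a message-passing algorithm for solving linear systems. arXiv:2004.06327.

\bibitem{bertsekas} Bertsekas, D. P., \& Tsitsiklis, J. N. (1989). {\it Parallel and Distributed Computation: Numerical Methods}. Prentice-Hall.

\bibitem{berman} Berman, A., \& Plemmons, R. J. (1994). {\it Nonnegative Matrices in the Mathematical Sciences}. SIAM.

\end{thebibliography}
\end{document}
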